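# Local Causal and Markov Blanket Induction without d-Separation: A Short Correctness Proof for Generalized Local Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the correctness theorem for the *Generalized Local Learning* (GLL) framework of Aliferis et al. (2010). The theorem says that every admissible instantiation of GLL-PC returns exactly the direct causes and effects of the target. Earlier arguments pass from faithfulness to this conclusion through the completeness theorem for *d*-separation and a graphical characterization of adjacency. We replace both by the distribution of one fair coin. A second coin gives the corresponding theorem for the Markov blanket algorithm GLL-MB, together with the uniqueness and graphical form of the blanket. The hypotheses and conclusions are the original ones, and no theorem about Bayesian networks is assumed.

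**Keywords:** local causal discovery, Markov blanket induction, faithfulness, Bayesian networks, proofs of correctness

## 1. Introduction

This paper concerns the reason why local causal discovery algorithms are correct. We consider the two guarantees of Aliferis et al. (2010): (a) their main result, Theorem 2, on recovering the direct causes and effects of a target $T$, and (b) their Theorem 4, on recovering the Markov blanket of $T$. Their results are numbered here as in the 2009 manuscript.

These guarantees cover a whole family of algorithms, including the symmetry-corrected forms of HITON-PC and MMPC. The algorithms are local, but their justification uses a theory of arbitrary paths through the network. We show that this theory can be dropped. Faithfulness says that an independence in the data-generating distribution holds in *every* distribution satisfying the Markov Condition for the same graph. One such distribution therefore suffices to refute an independence, and we can choose it so that all but two or three variables are constant.

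Section 2 reviews earlier proofs and Section 3 gives definitions. Section 4 describes the algorithms, proves two short propositions and states the theorems. Section 5 compares the proofs, and Section 6 discusses the scope of the result. Appendix A derives the theorems from the propositions.

## 2. Background

### 2.1 Brief review of prior proofs of correctness

Constraint-based discovery rests on two facts about faithful networks (Verma and Pearl, 1990; Spirtes et al., 2000). Two variables are adjacent exactly when no conditioning set makes them independent. For a non-adjacent pair, the sets that do so reveal which common neighbors are common children. Ramsey et al. (2006) named the relevant consequences of faithfulness *adjacency-faithfulness* and *orientation-faithfulness*, and derived them through *d*-separation.

Tsamardinos et al. (2006) and Peña et al. (2007) proved particular local algorithms with a symmetry check correct. The argument of Peña et al. is the shortest we know of and the closest to ours. It quotes the adjacency characterization to show that neighbors are kept, removes the other non-descendants by conditioning on the parents, and leaves descendants to the symmetry check.

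Aliferis et al. (2010) treated all admissible algorithms at once, using an auxiliary set $EPC(T)$ and two lemmas about it. Niinimäki and Parviainen (2012) reuse this device for a score-based method.

### 2.2 The result underlying prior proofs, and focus of paper

The GLL theorems define faithfulness by entailment (Definition 2 below). To infer a dependence from an open path under this definition, one invokes the *completeness* of *d*-separation (Geiger and Pearl, 1988). Its proof selects an open path with the fewest colliders, joins each collider to the conditioning set, and establishes two disjointness claims. It then builds a Gaussian distribution on the resulting subgraph and evaluates determinants.

Our aim is to remove this layer. Two ingredients are borrowed:

1. Refuting an entailment by a distribution built on a subgraph is the idea of Geiger and Pearl. Fair coins and sums modulo 2 are classical for this purpose, and we recall them from Geiger et al. (1990).
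2. Conditioning on the parents of one member of a non-adjacent pair is the standard step in the works of Section 2.1.

The contribution is a proof that applies the first idea directly to the one or two edges that GLL examines, where no path has to be selected, modified or blocked.

## 3. Notation and definitions

**Notation:** $\boldsymbol V$ is a finite set of variables with joint distribution $P$, and $G$ is a directed acyclic graph on $\boldsymbol V$. As usual, each variable has at least two possible values, and we name two of them 0 and 1.

The parents of $A$ in $G$ form $Pa(A)$. Its parents and children, also called its *neighbors*, form $PC(A)$. The other variables that do not descend from $A$ form $ND(A)$, so $Pa(A)\subseteq ND(A)$. Distinct variables with a common child are *spouses*.

We write $I(X,T|\boldsymbol Z)$ for conditional independence. A set $\boldsymbol Z\subseteq\boldsymbol V\setminus\{X,T\}$ *separates* $X$ and $T$ if $I(X,T|\boldsymbol Z)$ holds in $P$. The word has no graphical meaning in this paper.

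**Definition 1: Bayesian network.** A distribution $J$ satisfies the *Markov Condition at* $A$ if, under $J$, $A$ is independent of $ND(A)$ given $Pa(A)$. When this holds at every node, $\langle\boldsymbol V,G,J\rangle$ is a Bayesian network.

**Property 1:** The Markov Condition holds at $A$ if (i) $A$ is a function of its parents, possibly a constant one, or (ii) $A$ is independent of $ND(A)$.

Indeed, once the parents are fixed, $A$ is constant in case (i) and remains independent of $ND(A)$ in case (ii).

**Definition 2: Faithfulness.** A Bayesian network $\langle\boldsymbol V,G,P\rangle$ is faithful if $G$ and the Markov Condition entail each conditional independence of $P$. That is, each one holds in every $J$ for which $\langle\boldsymbol V,G,J\rangle$ is a Bayesian network.

This is Definition 6 of Aliferis et al., with the standard meaning of entailment written out (Geiger and Pearl, 1988; Meek, 1995).

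**Definition 3: Causal Bayesian network.** $\boldsymbol V$ is *causally sufficient* if it omits no direct common cause of two of its members. A causal Bayesian network on such a set is one whose edges are the direct causal relations.

Thus the direct causes and effects of $T$ are the members of $PC(T)$. As in the original proof, this interpretation is the only role of causal sufficiency.

**Definition 4: Markov blanket.** A set $\boldsymbol B\subseteq\boldsymbol V\setminus\{T\}$ *shields* $T$ if $T$ is independent of $\boldsymbol V\setminus(\boldsymbol B\cup\{T\})$ given $\boldsymbol B$. A Markov blanket $MB(T)$ is a minimal shielding set.

## 4. Correctness of the general framework for local learning

### 4.1 Discovery of the $PC(T)$ set

The algorithm schema is as follows.

> **GLL-PC-nonsym($T$)**
> 1. *Initialization.* Split $\boldsymbol V\setminus\{T\}$ arbitrarily into a candidate set $TPC(T)$ and a queue OPEN.
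> 2. *Inclusion.* Rank OPEN, discard its ineligible members, and move one or more of the best remaining members to $TPC(T)$.
> 3. *Elimination.* Discard the variables chosen by an elimination strategy.
> 4. *Interleaving.* Repeat steps 2 and 3 until a stopping criterion holds, then return $TPC(T)$.
>
> **GLL-PC($T$)**
>
> Return those $X\in$ GLL-PC-nonsym($T$) for which $T\in$ GLL-PC-nonsym($X$).

Discarded variables never return. Call $X$ *removable* if some subset of the current $TPC(T)\setminus\{X\}$ separates $X$ and $T$. An instantiation is *admissible* if it obeys three rules, whatever the target:

- **Rule #1.** Members of $PC(T)$ are always eligible.
- **Rule #2.** Elimination discards the removable variables and no others.
- **Rule #3.** The loop stops when no eligible variable waits in OPEN and no member of $TPC(T)$ is removable.

An inclusion or elimination may be postponed, as in MMPC, but not forever.

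Faithfulness is used only through the following fact.

**Proposition 1:** In a faithful Bayesian network, no set separates two adjacent variables.

**Proof:** Let $A\to B$ be an edge. Define $J$ by giving $A$ and $B$ the value of one fair coin and setting all other variables to 0. Every variable except $A$ is a function of its parents, and the non-descendants of $A$ are constant. By Property 1, $\langle\boldsymbol V,G,J\rangle$ is a Bayesian network. Under $J$, any $\boldsymbol Z\subseteq\boldsymbol V\setminus\{A,B\}$ is constant while $A=B$ is not, so $I(A,B|\boldsymbol Z)$ fails. By faithfulness it fails under $P$ too. □

**Theorem 1** (Theorem 2 of Aliferis et al.)**:** Assume that

a. $\langle\boldsymbol V,G,P\rangle$ is a faithful causal Bayesian network;

b. every independence decision made from the data is correct;

c. $\boldsymbol V$ is causally sufficient.

Then every admissible instantiation of GLL-PC terminates and outputs exactly the direct causes and direct effects of $T$.

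See Appendix A for the proof.

### 4.2 Discovery of the $MB(T)$ set

The blanket algorithm adds a search for spouses. We omit its optional wrapping step, which the original theorem also excludes.

> **GLL-MB($T$)**
> 1. Use an admissible GLL-PC to obtain $PC(T)$, and $PC(Y)$ for each $Y\in PC(T)$. Put $TMB(T)=PC(T)$.
> 2. For each $X\notin PC(T)\cup\{T\}$ that has a neighbor in common with $T$:
>    - fetch a set $\boldsymbol Z$, stored in step 1, that separates $X$ and $T$;
>    - add $X$ to $TMB(T)$ if $\neg I(X,T|\boldsymbol Z\cup\{Y\})$ for some common neighbor $Y$.
> 3. Return $TMB(T)$.

**Proposition 2:** In a faithful Bayesian network, let $\boldsymbol Z$ separate $X$ and $T$, and let $Y$ be a neighbor of both. Then $Y\notin\boldsymbol Z$ if and only if $Y$ is a child of both.

**Proof:** For each way the claim could fail, we construct a Bayesian network $\langle\boldsymbol V,G,J\rangle$ violating $I(X,T|\boldsymbol Z)$, which contradicts faithfulness. All variables other than $X,Y,T$ are set to 0.

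Suppose $Y\notin\boldsymbol Z$ and $Y$ is not a common child. Then $X\to Y\to T$, $X\leftarrow Y\leftarrow T$, or $X\leftarrow Y\to T$. Give all three variables the value of one fair coin. One of them is an ancestor of the other two, so its non-descendants are constant. Each of the other two copies a parent. Hence Property 1 applies at every node. But $\boldsymbol Z$ is constant while $X=T$ is not.

Suppose $Y\in\boldsymbol Z$ and $X\to Y\leftarrow T$. Let $X$ and $T$ be independent fair coins, and let $Y=X+T \bmod 2$, a function of its parents. Since $Y$ descends from both coins, each coin is independent of its non-descendants. Hence Property 1 applies at every node. But given that all of $\boldsymbol Z$ is 0, an event of probability $1/2$, $X=T$ is a fair coin. □

**Theorem 2** (Theorem 4 of Aliferis et al.)**:** Under conditions a–c of Theorem 1, the Markov blanket of $T$ is unique and consists of its parents, children and spouses. Every admissible instantiation of GLL-MB outputs this set.

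See Appendix A for the proof.

## 5. Comparative evaluation of the proofs

Table 5.1 lists what the original proofs rely on, including the results they quote, and what takes its place here.

| Ingredient in Aliferis et al. (2010) | Present proof |
|---|---|
| Equivalence of *d*-separation and independence (their Property 1) | Not used |
| Adjacency characterization (their Theorem 1, quoted) | One coin |
| Uniqueness of $PC(T)$ across faithful graphs (quoted) | Not used |
| The set $EPC(T)$ and its two lemmas | Only inclusion (1) of Appendix A and one use of the Markov Condition |
| Collider characterization (their Theorem 3, quoted) | At most two coins |
| Analysis of the paths opened by conditioning on $Y$ | Not used: $\boldsymbol Z\cup\{Y\}=\boldsymbol Z$ unless $Y$ is a common child |
| Uniqueness and form of $MB(T)$ (their Properties 2 and 3, quoted) | Proved along the way |

*Table 5.1: Ingredients of the two proofs. The first four rows concern the main theorem.*

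The argument of Peña et al. (2007) also does without $EPC(T)$. Applied to the theorem as stated, however, it still needs the first two rows, and hence the completeness theorem of Section 2.2. That theorem accounts for most of the length of a full proof. Here the entire path from the definitions to the main theorem consists of Property 1, Proposition 1 and three short paragraphs of Appendix A.

## 6. Discussion

### 6.1 Main findings

Correctness of GLL-PC takes three facts about the network: Proposition 1, acyclicity and the Markov Condition. The last two are part of Definition 1.

The first cannot be avoided, because the theorem implies it. Suppose some $\boldsymbol Z$ separated $T$ from a neighbor $X$. The admissible instantiation that starts from $TPC(T)=\boldsymbol V\setminus\{T\}$ and tests $I(X,T|\boldsymbol Z)$ first would then lose $X$. So, for a Bayesian network with correct tests, all admissible instantiations are correct at all targets *if and only if* adjacency-faithfulness holds. Our proof extracts from faithfulness only this necessary condition.

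### 6.2 Limitations

The statements of both propositions are known, as is the conditioning step in the proof of Theorem 1. The simplification lies in removing the theory that connected them to the hypotheses. If faithfulness were instead *defined* as agreement between independence and *d*-separation, the propositions would be immediate, and our proof of Theorem 1 would reduce in substance to that of Peña et al.

Like the original theorems, the results assume correct independence decisions and say nothing about errors in finite samples.

## Appendix A.

By condition b, the algorithms' decisions agree with independence in $P$. By conditions a and c, the direct causes and effects of $T$ form $PC(T)$.

**Proof of Theorem 1:** In a call of GLL-PC-nonsym, each variable is included at most once and discarded at most once. Until the criterion of rule #3 holds, such a move is due. So each call terminates. Write $U(A)$ for the output of the call with target $A$.

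A neighbor of $A$ is always eligible (rule #1), is never eliminated (rule #2 and Proposition 1), and is not left in OPEN (rule #3). Therefore

$$PC(A)\subseteq U(A).\tag{1}$$

In particular, if $X$ and $T$ are adjacent, then $X\in U(T)$ and $T\in U(X)$, so $X$ is output.

Conversely, let $X\in U(T)$ and $T\in U(X)$. We show that they are adjacent. Their roles are symmetric and $G$ is acyclic, so we may assume $X\in ND(T)$. If $X$ were not a parent of $T$, then $Pa(T)$ would separate $X$ and $T$ by the Markov Condition, and would lie in $U(T)\setminus\{X\}$ by (1). Then $X$ would be removable at termination, contrary to rule #3. □

**Proof of Theorem 2:** Let $\boldsymbol M$ consist of the parents, children and spouses of $T$, and let $\boldsymbol R=\boldsymbol V\setminus(\boldsymbol M\cup\{T\})$.

*The output is $\boldsymbol M$.* Step 1 is correct by Theorem 1. For each $X$ examined in step 2, one of $X,T$ was discarded in the call for the other, and the test that discarded it supplies $\boldsymbol Z$. (If an implementation discards without testing, $\boldsymbol Z$ can be found among the subsets of $PC(T)$ and of $PC(X)$, since $Pa(T)$ or $Pa(X)$ separates the pair. Any separating set will do.)

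Now apply Proposition 2 to a common neighbor $Y$. If $Y$ is a common child, then $\boldsymbol Z\cup\{Y\}$ cannot separate $X$ and $T$, so $X$ is added. Otherwise $Y\in\boldsymbol Z$, so $\boldsymbol Z\cup\{Y\}=\boldsymbol Z$ and this test adds nothing. Hence step 2 adds exactly the spouses outside $PC(T)$.

*Every shielding set contains $\boldsymbol M$.* A shielding set $\boldsymbol B$ separates $T$ from each other variable outside $\boldsymbol B$. By Proposition 1, it contains all parents and children of $T$. Since it contains the children, Proposition 2 shows that no spouse lies outside it.

*$\boldsymbol M$ shields $T$.* The chain rule in a topological order and the Markov Condition give

$$P(\boldsymbol V)=\prod_{A\in\boldsymbol V}P(A\mid Pa(A)).$$

Only the factors for $T$ and its children involve $T$, and they involve no member of $\boldsymbol R$. So $P(\boldsymbol V)=f(T,\boldsymbol M)\,g(\boldsymbol M,\boldsymbol R)$, which gives $I(T,\boldsymbol R|\boldsymbol M)$.

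Thus $\boldsymbol M$ is the unique minimal shielding set. □

**Remark (distributions without a density).** Only the last factorization uses a mass function or density. It can be replaced by an induction on $|\boldsymbol V|$ using two elementary rules of conditional independence (Dawid, 1979):

- *Weak union:* $I(\boldsymbol A,\boldsymbol B\cup\boldsymbol C|\boldsymbol Z)$ implies $I(\boldsymbol A,\boldsymbol B|\boldsymbol Z\cup\boldsymbol C)$.
- *Contraction:* $I(\boldsymbol A,\boldsymbol B|\boldsymbol Z)$ and $I(\boldsymbol A,\boldsymbol C|\boldsymbol Z\cup\boldsymbol B)$ imply $I(\boldsymbol A,\boldsymbol B\cup\boldsymbol C|\boldsymbol Z)$.

If $T$ has no children, $I(T,\boldsymbol R|\boldsymbol M)$ is the Markov Condition. Otherwise delete a childless descendant $D$ of $T$, which leaves a Bayesian network. Put $\boldsymbol M'=\boldsymbol M\setminus\{D\}$ and $\boldsymbol R'=\boldsymbol R\setminus\{D\}$. Induction and weak union give $I(T,\boldsymbol R'|\boldsymbol M')$. Now use the Markov Condition at $D$, with weak union:

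- If $D$ is not a child of $T$, then $\boldsymbol M'=\boldsymbol M$ and $I(T,D|\boldsymbol M\cup\boldsymbol R')$. Contraction gives $I(T,\boldsymbol R|\boldsymbol M)$.
- If $D$ is a child of $T$, then $\boldsymbol R'=\boldsymbol R$ and $Pa(D)\subseteq\boldsymbol M'\cup\{T\}$, so $I(\boldsymbol R,D|\boldsymbol M'\cup\{T\})$. Contraction gives $I(\boldsymbol R,\{T,D\}|\boldsymbol M')$, and weak union gives $I(\boldsymbol R,T|\boldsymbol M)$.
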